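# Cluster-Aware Iterative Refinement Converges When the Clusters Are the Gershgorin Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which approximate eigenvalues have to be grouped into clusters for iterative refinement of a non-Hermitian eigendecomposition to converge. It suffices to group those whose Gershgorin discs meet. For every square matrix and every invertible initial basis, Terao's inverse-based refinement, in block form with this fixed partition, converges quadratically to a block diagonalization in exact arithmetic. When the discs are pairwise disjoint, the iteration is his unmodified right-only algorithm and the limit is an eigendecomposition. The basis error after $k$ steps is bounded entrywise by $P^{2^k}(I-P)^{-1}$, where $P$ is a nonnegative matrix formed from the initial residual. This bound is sharp, and tangent discs cannot in general be separated. The proof rests on an exact M-matrix identity. For the inverse-free $W$-method with simple eigenvalues and an exactly biorthogonal start, convergence is proved when the discs remain disjoint after enlargement by the factor $5/3$. That factor is not claimed to be optimal, and rounding errors are not analyzed.

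## 1 Introduction

Iterative refinement improves an approximate eigenvector matrix $V$ by an update $V(I+E)$, in which $E$ consists of residual entries divided by eigenvalue gaps. Terao [1] recently developed this approach for non-Hermitian matrices, in a right-only form and in a left-right form called the $W$-method. To avoid small denominators, he groups the approximate eigenvalues by a threshold $\delta$, re-diagonalizes each cluster, and suppresses the corrections inside it. In his experiments this stabilization fails for small $\delta$ and succeeds for larger $\delta$. This raises a basic question: *which eigenvalues have to be put into the same cluster, and can a safe choice be read off from the initial data?*

Updates of this kind go back at least to Jahn [2], and Ogita and Aishima developed their modern symmetric form, including a treatment of clusters [3]. The closest earlier analysis is that of Ghosh, Hager, and Sarmah [4]. They study a block diagonalization iteration, prove local quadratic convergence, and prove convergence for matrices with separated eigenvalues and relatively small off-diagonal entries. A single splitting into two blocks leads to a Riccati equation, for which explicit conditions are classical [5, 6]. Iterations for the eigenvalue in one isolated Gershgorin disc are also known [7].

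More recent work gives explicit constants for all eigenpairs at once. Khouja, Mourrain, and Yakoubsohn [8, Theorem 3] prove quadratic convergence of a close relative of the $W$-method. For a biorthogonal start, their hypothesis restricts the $\infty$-norm of the scaled residual to at most $0.033$ times the smallest gap. Kenmoe et al. [9] prove linear convergence of a fixed-point method under a spectral-norm smallness condition. The estimates in [1] are local and exclude clusters.

Two difficulties arise when the residual is comparable to the gaps. First, each step moves the diagonal, so the denominators of later steps can shrink. Second, the residual may have very different sizes in different parts of the spectrum, which a single norm does not record. We handle both by comparing the refinement with an iteration on nonnegative power series. Majorant series are a classical tool, and comparison with M-matrices is familiar for Riccati equations [10, 11]. The new ingredient is an exact identity that carries the M-matrix property through a simultaneous update of all clusters without loss.

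The main message is that the refinement achieves every separation of the spectrum that Gershgorin discs certify. The existence of the corresponding invariant subspaces is classical. To our knowledge, the convergence statement and the following bounds are new.

- For a fixed partition that keeps intersecting discs together, the inverse-based refinement converges without any further smallness assumption. Its error is bounded entrywise by a tail of a Neumann series (Theorem 2 and Corollary 3).
- Any threshold $\delta$ larger than twice the $1$-, $\infty$-, or Frobenius norm of the scaled residual is safe. Under this condition the sum of the absolute values of all cluster projectors has a dimension-free bound (Corollary 4).
- For simple eigenvalues, a scaling-invariant disc ratio $\vartheta<1$ is replaced by at most $\vartheta^2$ in one right-only step. From a biorthogonal start, the $W$-method converges if $\vartheta\le0.605$ (Corollary 5 and Theorem 7).
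- The two parts of the stabilization have separate roles. Under the hypotheses of Theorem 2, suppression alone gives at least linear convergence to block diagonal form, and re-diagonalization makes it quadratic (Propositions 8 and 9).
- For the inverse-based method, the separation condition, the entrywise basis bound, and the squaring law are sharp (Section 7).

Section 2 fixes the notation, and Section 3 proves the convergence theorem. Sections 4 and 5 apply it to simple and clustered eigenvalues. Section 6 describes the resulting procedure, Section 7 gives exact examples, and Section 8 concludes.

## 2 Problem setting and notation

All statements refer to exact arithmetic. Let $A\in\mathbb C^{n\times n}$ be arbitrary, let $V_0$ be invertible, and let $D_0=\mathrm{diag}(d_1,\dots,d_n)$. Fix a partition of $\{1,\dots,n\}$ into clusters, and write $i\sim j$ when $i$ and $j$ lie in the same cluster.

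For a matrix $X$, let $X_{\rm c}$ retain the entries with $i\sim j$, and put $X_{\rm o}=X-X_{\rm c}$. We call $X$ *block diagonal* if $X=X_{\rm c}$ and *intercluster* if $X=X_{\rm o}$. A product of one matrix of each kind is intercluster. Absolute values and inequalities are entrywise, $\rho$ is the spectral radius, and $\mathbf 1$ is the vector of ones.

**Algorithm 1** (Inverse-based refinement with a fixed partition). For $k=0,1,\dots$:

1. Set $Y_k=V_k^{-1}(AV_k-V_kD_k)$.
2. Set $D_{k+1}=D_k+(Y_k)_{\rm c}$.
3. Find the intercluster matrix $E_k$ with $E_kD_{k+1}-D_{k+1}E_k=(Y_k)_{\rm o}$.
4. Set $V_{k+1}=V_k(I+E_k)$.

A step is *well defined* if line 3 has a unique solution and $I+E_k$ is invertible. For singleton clusters, this is the simple-eigenvalue branch of [1, Algorithm 1]. Proposition 8 identifies the general case with the cluster-aware update of [1] under exact biorthogonalization.

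Put $B_k=V_k^{-1}AV_k=D_k+Y_k$. Since $B_k=D_{k+1}+(Y_k)_{\rm o}$, line 3 gives $B_k(I+E_k)-(I+E_k)D_{k+1}=(Y_k)_{\rm o}E_k$. Hence

$$
Y_{k+1}=(I+E_k)^{-1}(Y_k)_{\rm o}E_k. \tag{1}
$$

This is the block form of the residual identity in [1].

A matrix $\Gamma=\mathrm{diag}(r_1,\dots,r_n)$ with all $r_i>0$ is *admissible* for $D_0$ if

$$
r_i+r_j\le|d_i-d_j|\qquad\text{whenever } i\not\sim j. \tag{2}
$$

Thus the open discs $\Omega_i=\{z:|z-d_i|<r_i\}$ from different clusters do not meet. Define

$$
P=\Gamma^{-1}|Y_0|,\qquad \theta=\rho(P). \tag{3}
$$

We use two groups of standard facts [12, Chapters 2 and 6].

**(M1)** Let $N\ge0$. If $Nx\le sx$ for some $x>0$, then $\rho(N)\le s$. If $\rho(N)<s$, then $Nx<sx$ for some $x>0$. If $|E|\le N$ and $\rho(N)<1$, then $I+E$ is invertible and $|(I+E)^{-1}|\le(I-N)^{-1}$.

**(M2)** For a real matrix $Z$ with nonpositive off-diagonal entries, the following are equivalent: $Zx>0$ for some $x>0$; every eigenvalue has positive real part; $Z^{-1}$ exists and is nonnegative. Such a $Z$ is a *nonsingular M-matrix*.

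By (M1), $\theta<1$ holds exactly when $|Y_0|x<\Gamma x$ for some $x>0$. Equivalently, after some scaling of the columns of $V_0$, the $i$th Gershgorin disc of $B_0$ lies in $\Omega_i$ for every $i$.

## 3 Convergence of the inverse-based update

### 3.1 Choice of the comparison iteration

This subsection only motivates a definition. Suppose that the clusters are singletons, $Y_0$ has zero diagonal, and $M=|Y_0|$. By (2), $|E_0|$ is bounded by the matrix $F$ with entries $m_{ij}/(r_i+r_j)$, which solves $\Gamma F+F\Gamma=M$. Identity (1) then suggests $(I-F)^{-1}MF$ as a bound for the next residual. Any movement of the diagonal should be subtracted from the radii. We follow this recipe and attach a variable $t$ to $|Y_0|$ to record the order of each term.

### 3.2 Exact identity for the comparison iteration

For formal power series in $t$ with real matrix coefficients, $S\preceq S'$ means that every coefficient of $S'-S$ is nonnegative. The *order* of a series is the lowest power of $t$ that occurs, and the zero series has infinite order.

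**Proposition 1** (Exact comparison identity).

*Setup.* Let $\Gamma$ be positive diagonal, and let $P,\theta$ be as in (3). Starting from $C_0=0$ and $Q_0=t|Y_0|$, define

$$
\begin{aligned}
&C_{k+1}=C_k+(Q_k)_{\rm c},\qquad M_k=(Q_k)_{\rm o},\\
&(\Gamma-C_{k+1})F_k+F_k(\Gamma-C_{k+1})=M_k,\\
&Q_{k+1}=(I-F_k)^{-1}M_kF_k.
\end{aligned} \tag{4}
$$

Set $G_k=(\Gamma-C_k-Q_k)^{-1}$ and

$$
U_k=(I+F_0)\cdots(I+F_{k-1}),\qquad L_k=(I-F_{k-1})^{-1}\cdots(I-F_0)^{-1},
$$

with $U_0=L_0=I$.

*Claim.* These series are uniquely defined and have nonnegative coefficients. The series $Q_k$ and $F_k$ have order at least $2^k$, and

$$
U_kG_kL_k=(I-tP)^{-1}\Gamma^{-1}. \tag{5}
$$

Consequently,

$$
I+\Gamma^{-1}(C_k+Q_k)\preceq(I-tP)^{-1},\qquad
U_k\preceq U_k\Gamma^{-1}L_k\Gamma\preceq(I-tP)^{-1}. \tag{6}
$$

All the series converge for $0\le t<1/\theta$, where $1/0=\infty$, and $\rho(F_k(t))<1$ there.

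*Proof.* Suppose that $C_k,Q_k\succeq0$ have no constant term and that $Q_k$ has order at least $2^k$. The equation for $F_k$ reads

$$
(r_i+r_j)(F_k)_{ij}=(M_k+C_{k+1}F_k+F_kC_{k+1})_{ij}.
$$

Since $C_{k+1}$ has no constant term, this determines the coefficients of $F_k$ recursively. They are nonnegative and intercluster, and they vanish below degree $2^k$. Hence $Q_{k+1}\succeq0$ has order at least $2^{k+1}$, which completes the induction. The Neumann expansion also gives

$$
G_k\succeq\Gamma^{-1}+\Gamma^{-1}(C_k+Q_k)\Gamma^{-1}. \tag{7}
$$

Write $\Gamma'=\Gamma-C_{k+1}$, so that $G_k^{-1}=\Gamma'-M_k$. Using $\Gamma'F_k-M_k=-F_k\Gamma'$, we obtain

$$
(\Gamma'-M_k)(I+F_k)=(I-F_k)\Gamma'-M_kF_k=(I-F_k)(\Gamma'-Q_{k+1}). \tag{8}
$$

Therefore $G_k=(I+F_k)G_{k+1}(I-F_k)^{-1}$. Iterating this relation and using $G_0=(I-tP)^{-1}\Gamma^{-1}$ proves (5). Since $U_k,L_k\succeq I$, relations (5) and (7) imply (6) and $G_k\preceq G_0$.

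These bounds give convergence of $C_k,Q_k,G_k,U_k,L_k$ for $0\le t<1/\theta$. Finally, $\sum_{l\ge0}F_k^l\preceq L_{k+1}$. Thus $F_k(t)$ and $\sum_lF_k(t)^l$ are finite, and $\rho(F_k(t))<1$. ∎

### 3.3 Entrywise convergence theorem

**Theorem 2** (Convergence under disc separation).

*Setup.* Let $A,V_0,D_0$ and the partition be as in Section 2. Let $\Gamma$ be admissible, and assume $\theta=\rho(P)<1$. Put

$$
T_k=P^{2^k}(I-P)^{-1}.
$$

*Claims.*

1. Every step of Algorithm 1 is well defined. The iterates converge to an invertible $V_\infty$ and a block diagonal $D_\infty$ with $AV_\infty=V_\infty D_\infty$.
2. For every $k\ge0$,
$$
|V_0^{-1}(V_\infty-V_k)|\le T_k,\qquad |D_\infty-D_k|\le\Gamma T_k,\qquad |Y_k|\le\Gamma T_k. \tag{9}
$$
3. For every $k\ge0$,
$$
\rho(\Gamma^{-1}|B_k-D_0|)\le\theta,\qquad \rho(\Gamma^{-1}|Y_k|)\le\theta^{2^k}. \tag{10}
$$
4. The total change of basis $X=V_0^{-1}V_\infty$ satisfies
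$$
|X|\,\Gamma^{-1}|X^{-1}|\le(\Gamma-|Y_0|)^{-1}. \tag{11}
$$

*Interpretation.* The matrix $T_k$ is exactly the error after $k$ Newton–Schulz steps for inverting $I-P$, started from $I$. The refinement is thus dominated, entry by entry, by the inversion of one M-matrix. By (10), the suitably scaled Gershgorin discs of the iterates never leave the discs $\Omega_i$.

*Proof.* For $1\le t<1/\theta$, the vector $x=G_k(t)\mathbf 1$ is positive by (7) and satisfies

$$
(C_k(t)+Q_k(t))x=\Gamma x-\mathbf 1<\Gamma x. \tag{12}
$$

We show by induction that the first $k$ steps are well defined and that

$$
|D_k-D_0|\le C_k(1),\qquad |Y_k|\le Q_k(1). \tag{13}
$$

This holds for $k=0$. Assume it for $k$, and put $Z=D_{k+1}-D_0$ and $C=C_{k+1}(1)$. Both matrices are block diagonal, and $|Z|\le C$.

Since $C\le C_k(1)+Q_k(1)$, inequality (12) at $t=1$ shows that $\Gamma-C$ is a nonsingular M-matrix. Consider the operator

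$$
\mathcal L(H)=(\Gamma-C)H+H(\Gamma-C)
$$

on real $n\times n$ matrices. Its matrix is a Kronecker sum with nonpositive off-diagonal entries. Its eigenvalues are sums of two eigenvalues of $\Gamma-C$, so they have positive real part. By (M2), $\mathcal L^{-1}$ exists and preserves inequalities.

For any intercluster $E$ and any $i\not\sim j$, admissibility gives

$$
\begin{aligned}
|(ED_{k+1}-D_{k+1}E)_{ij}|&=|(d_j-d_i)e_{ij}+(EZ-ZE)_{ij}|\\
&\ge(r_i+r_j)|e_{ij}|-(|E|C+C|E|)_{ij}=\mathcal L(|E|)_{ij}.
\end{aligned}
$$

For $i\sim j$, the first and last expressions both vanish. Hence

$$
|E|\le\mathcal L^{-1}\bigl(|ED_{k+1}-D_{k+1}E|\bigr). \tag{14}
$$

The linear map in line 3 is therefore injective, and hence bijective, on intercluster matrices. Moreover,

$$
|E_k|\le\mathcal L^{-1}(M_k(1))=F_k(1).
$$

By Proposition 1 and (M1), $I+E_k$ is invertible and $|(I+E_k)^{-1}|\le(I-F_k(1))^{-1}$. Identity (1) now gives $|Y_{k+1}|\le Q_{k+1}(1)$, completing the induction.

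Let $X_k=V_0^{-1}V_k=(I+E_0)\cdots(I+E_{k-1})$. For $l>k$, expanding the products and summing the updates in line 2 gives

$$
|X_l-X_k|\le(U_l-U_k)(1),\qquad |D_l-D_k|\le(C_l-C_k)(1).
$$

Each of the series $U_l-U_k$, $\Gamma^{-1}(C_l-C_k)$, and $\Gamma^{-1}Q_k$ has order at least $2^k$. By (6), each is dominated coefficientwise by $\sum_jt^jP^j$. Its value at $t=1$ is therefore at most $\sum_{j\ge2^k}P^j=T_k$. Since $T_k\to0$, the iterates converge and (9) follows.

We also have $|X_k|\le U_k(1)$ and $|X_k^{-1}|\le L_k(1)$. By (6), the matrices $X_k^{-1}$ are bounded, so $X$ is invertible, and (11) follows by taking limits. Since $Y_k\to0$, we obtain $AV_\infty=V_\infty D_\infty$.

Finally, $C_k(t)\ge tC_k(1)$ and $Q_k(t)\ge t^{2^k}Q_k(1)$ for $t\ge1$. Thus (12) and (13) give

$$
\bigl(t|D_k-D_0|+t^{2^k}|Y_k|\bigr)x<\Gamma x. \tag{15}
$$

Apply (M1) and let $t\uparrow1/\theta$ to obtain (10). ∎

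Letting $k\to\infty$ in (10) gives $\rho(\Gamma^{-1}|D_\infty-D_0|)<1$. By (M1) and Gershgorin's theorem, the block of $D_\infty$ belonging to a cluster $J$ has its spectrum in $\bigcup_{i\in J}\Omega_i$. These sets are disjoint for different clusters. The columns of $V_\infty$ indexed by $J$ therefore span the spectral subspace of $A$ for that set. We denote its spectral projector by $\Pi_J$.

### 3.2′ Two safe clustering rules

**Corollary 3** (Gershgorin components).

*Setup.* Let $A$ be arbitrary and $V_0$ invertible. Write $V_0^{-1}AV_0=[b_{ij}]$ and $g_i=\sum_{j\ne i}|b_{ij}|$. Partition the indices according to the connected components of the union of the closed discs $|z-b_{ii}|\le g_i$. Define

$$
c=\max_{i\not\sim j}\frac{g_i+g_j}{|b_{ii}-b_{jj}|},
$$

with $c=0$ if there is one cluster. By construction, $c<1$.

*Claim.* For any diagonal $D_0$, Algorithm 1 is well defined and converges to a block diagonalization, with

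$$
\|V_0^{-1}(V_\infty-V_k)\|_\infty\le\frac{c^{2^k}}{1-c}. \tag{16}
$$

If the discs are pairwise disjoint, the limit is an eigendecomposition.

*Proof.* We have $D_1=(B_0)_{\rm c}$ and $(Y_0)_{\rm o}=(B_0)_{\rm o}$, so the iterates do not depend on $D_0$. Take $d_i=b_{ii}$. For $c<s<1$, the radii $r_i=g_i/s+\varepsilon$ are admissible for small $\varepsilon>0$, and $\|P\|_\infty\le s$. Apply Theorem 2 and let $s\downarrow c$. ∎

**Corollary 4** (Cluster threshold and spectral projectors).

*Setup.* Suppose that $|d_i-d_j|\ge\delta$ whenever $i\not\sim j$, and that $\delta>2\rho(|Y_0|)$. The second condition holds in particular if

$$
\delta>2\min\{\|Y_0\|_1,\|Y_0\|_\infty,\|Y_0\|_F\}.
$$

*Claim.* Theorem 2 applies with $P=2|Y_0|/\delta$, and

$$
\sum_J|V_0^{-1}\Pi_JV_0|\le(I-P)^{-1}. \tag{17}
$$

*Proof.* Take $\Gamma=(\delta/2)I$. Each of the three norms has the same value on $Y_0$ and $|Y_0|$, so it bounds $\rho(|Y_0|)$. If $I_J$ is the coordinate projector for $J$, then $V_0^{-1}\Pi_JV_0=XI_JX^{-1}$. The sum in (17) is thus at most $|X||X^{-1}|$, and (11) applies. ∎

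The bound (17) contains no factor depending on the number, sizes, or diameters of the clusters.

## 4 Updates for simple eigenvalues

In this section all clusters are singletons, so $X_{\rm c}$ is the diagonal part of $X$. For a diagonal $D$ with distinct entries, define the *disc ratio*

$$
\vartheta(V,D)=\inf\bigl\{\rho\bigl(\Gamma^{-1}|V^{-1}(AV-VD)|\bigr):\Gamma\text{ admissible for }D\bigr\}.
$$

It is invariant under column scaling of $V$. With $\mathrm{sep}(D_0)=\min_{i\ne j}|d_i-d_j|$, equal radii give $\vartheta(V_0,D_0)\le2\rho(|Y_0|)/\mathrm{sep}(D_0)$. If the Gershgorin discs of $B_0$ are disjoint and $D_0$ is its diagonal, the proof of Corollary 3 gives $\vartheta(V_0,D_0)\le c$.

### 4.1 Squaring law in the right-only case

**Corollary 5** (One-step estimate).

*Setup.* Assume $\vartheta(V_0,D_0)<1$, and apply Algorithm 1.

*Claim.* $\vartheta(V_1,D_1)\le\vartheta(V_0,D_0)^2$.

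*Proof.* Choose an admissible $\Gamma$ with $\theta<1$, and put $\Gamma_1=\Gamma-|D_1-D_0|$. For each $1\le t<1/\theta$, inequality (15) gives $t^2|Y_1|x<\Gamma_1x$ with $x>0$. Hence $\Gamma_1$ has positive diagonal, and it is admissible for $D_1$ by the triangle inequality. By (M1), $\rho(\Gamma_1^{-1}|Y_1|)\le\theta^2$. Take the infimum over $\Gamma$. ∎

### 4.2 One step of the $W$-method

The $W$-method [1, Algorithm 2] uses

$$
\Delta=W^{\mathrm H}V-I,\qquad Y=W^{\mathrm H}(AV-VD).
$$

It performs lines 2–4 of Algorithm 1 with this $Y$, producing $D'$, $E$, and $V'$, and sets $W'^{\mathrm H}=(I-\Delta-E)W^{\mathrm H}$. Primes denote the quantities after one step.

**Proposition 6** (Joint estimate for the residual and the biorthogonality error).

*Setup.* Let $\Gamma$ be admissible for $D$. Suppose that $x>0$, $0\le\mu<1$, and

$$
(|\Delta|\Gamma+|Y|)x\le\mu\Gamma x. \tag{18}
$$

*Claim.* The matrix $\Gamma'=\Gamma-|Y_{\rm c}|$ satisfies $\Gamma'\ge(1-\mu)\Gamma$ and is admissible for $D'$. Moreover, $|E|x\le\mu x$ and

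$$
(|\Delta'|\Gamma'+|Y'|)x\le2\mu^2(1+\mu)\Gamma'x. \tag{19}
$$

*Proof.* We have $W^{\mathrm H}AV=Y+(I+\Delta)D$ and $(I+E)D'=D'(I+E)+Y_{\rm o}$. Therefore

$$
W^{\mathrm H}(AV'-V'D')=(Y_{\rm o}-\Delta Y_{\rm c})(I+E)-(I+\Delta)Y_{\rm o}.
$$

Together with $I+\Delta'=(I-\Delta-E)(I+\Delta)(I+E)$, this yields

$$
\begin{aligned}
Y'&=(I-\Delta-E)(Y_{\rm o}E-\Delta Y-\Delta Y_{\rm c}E),\\
\Delta'&=-E(E+\Delta)-\Delta^2-(\Delta+E)\Delta E.
\end{aligned} \tag{20}
$$

The second identity appears in [1].

By (18), $|Y_{\rm c}|\le\mu\Gamma$, which gives the assertions about $\Gamma'$. Put $K=|\Delta|$ and $Q=|Y|$, and define $F$ by $\Gamma'F+F\Gamma'=Q_{\rm o}$. Then $|E|\le F$. Introduce the nonnegative vectors

$$
v=\Gamma'x,\qquad a=K\Gamma x,\qquad b=Q_{\rm o}x=\Gamma'Fx+Fv.
$$

Inequality (18) gives $a+b\le\mu\Gamma x-Q_{\rm c}x\le\mu v$. Consequently,

$$
Fx\le\mu x,\qquad Fv\le b,\qquad (K+F)v\le\mu v.
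$$

By (20), the left side of (19) is at most $w_1+w_2+(K+F)w_3$, where

$$
\begin{aligned}
w_1&=F(F+K)v+Q_{\rm o}Fx\le2\mu b,\\
w_2&=K(Kv+Qx+Q_{\rm c}Fx)\le2\mu a,\\
w_3&=Q_{\rm o}Fx+K(Qx+Fv+Q_{\rm c}Fx)\le\mu b+2\mu a.
\end{aligned}
$$

For $w_2$ we used $Kv+Qx\le\mu\Gamma x$ and $Q_{\rm c}Fx\le\mu\Gamma x$. For $w_3$ we used $Fv+Q_{\rm c}Fx\le Qx\le\mu\Gamma x$. Both $w_1+w_2$ and $w_3$ are thus at most $2\mu^2v$, and (19) follows. ∎

### 4.3 Convergence of the $W$-method

**Theorem 7** (An explicit attraction region).

*Setup.* Let $D_0$ have distinct diagonal entries, let $W_0^{\mathrm H}V_0=I$, and assume

$$
\vartheta(V_0,D_0)<\sqrt{\mu_*}=0.6050\ldots,\qquad \mu_*=\frac{\sqrt3-1}{2}.
$$

*Claim.* No denominator in the $W$-method vanishes. Its iterates converge to a triple with $AV_\infty=V_\infty D_\infty$ and $W_\infty^{\mathrm H}V_\infty=I$. The errors are $\mathcal O(q^{2^k})$ for some $q<1$.

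*Interpretation.* It suffices that $\|Y_0\|\le0.3\,\mathrm{sep}(D_0)$ in the $1$-, $\infty$-, or Frobenius norm. With $D_0=(B_0)_{\rm c}$, it also suffices that the Gershgorin discs of $B_0$ stay disjoint when their radii are multiplied by $5/3$.

*Proof.* Choose an admissible $\Gamma$, a vector $z>0$, and $s<\sqrt{\mu_*}$ with $|Y_0|z\le s\Gamma z$. Since $\Delta_0=0$, replacing $D_0$ by $D_0+(Y_0)_{\rm c}$ does not change the later iterates. The matrix $\Gamma-|(Y_0)_{\rm c}|$ is admissible for the new diagonal, and

$$
|(Y_0)_{\rm o}|z\le s\bigl(\Gamma-|(Y_0)_{\rm c}|\bigr)z.
$$

We may therefore assume that $Y_0$ has zero diagonal and $\theta<\sqrt{\mu_*}$. In particular, $D_1=D_0$.

Put $M=|Y_0|$ and define $F$ by $\Gamma F+F\Gamma=M$. The series of Proposition 1 then satisfy $C_1=0$ and $F_0=tF$. Set

$$
H(t)=t^2F^2\Gamma+t^2(I+tF)MF.
$$

By (20), $|\Delta_1|\Gamma+|Y_1|\le H(1)$. Fix $t$ with $\theta<1/t<\sqrt{\mu_*}$. Since $Q_1(t)=t^2(I-tF)^{-1}MF$,

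$$
\Gamma-H(t)=(I-t^2F^2)(\Gamma-Q_1(t)).
$$

By Proposition 1, the inverse of this matrix is $G_1(t)(I-t^2F^2)^{-1}\ge\Gamma^{-1}$. Thus $x=(\Gamma-H(t))^{-1}\mathbf 1$ is positive, and $t^2H(1)x\le H(t)x<\Gamma x$. After the first step, (18) therefore holds with $\mu_1=t^{-2}<\mu_*$.

Now apply Proposition 6 repeatedly, with $\mu_{k+1}=2\mu_k^2(1+\mu_k)$. Since $2(1+\mu_*)=1/\mu_*$, induction gives

$$
\mu_{k+1}/\mu_*\le(\mu_k/\mu_*)^2.
$$

The radius matrices stay between $\prod_{k\ge1}(1-\mu_k)\Gamma$ and $\Gamma$, and the product is positive. As $x$ is fixed, $E_k$, $\Delta_k$, and $Y_k$ are all $\mathcal O(\mu_k)$. The products defining $V_k,W_k$ and the sum defining $D_k$ converge at the stated rate. Finally, $\Delta_k\to0$ and $Y_k\to0$ give the two limit relations. ∎

## 5 Stabilization for clustered eigenvalues

The clustered experiments in [1] restore $W^{\mathrm H}=V^{-1}$ after every iteration. With a fixed partition, the cluster-aware step then has two parts.

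- **Re-diagonalization.** Multiply the current basis $\widehat V$ by a block diagonal matrix so that $(\widehat V^{-1}A\widehat V)_{\rm c}$ becomes diagonal.
- **Suppressed update.** With $[b_{ij}]=\widehat V^{-1}A\widehat V$, replace $\widehat V$ by $\widehat V(I+\widehat E)$, where

$$
\widehat e_{ij}=\frac{b_{ij}}{b_{jj}-b_{ii}}\quad(i\not\sim j),\qquad \widehat e_{ij}=0\quad(i\sim j). \tag{21}
$$

**Proposition 8** (Re-diagonalization realizes Algorithm 1).

*Setup.* Assume the hypotheses of Theorem 2. Run the cluster-aware step from $\widehat V_0=V_0$, and suppose that the diagonal blocks encountered are diagonalizable.

*Claim.* Every step is well defined, and $\widehat V_k=V_kS_k$ with $S_k$ invertible and block diagonal. The approximate projectors $\widehat V_kI_J\widehat V_k^{-1}$ equal those of Algorithm 1 and converge quadratically to $\Pi_J$.

*Proof.* Suppose $\widehat V_k=V_kS_k$. Re-diagonalization produces $V_kS$, where $S$ is block diagonal and $\Theta=S^{-1}D_{k+1}S$ is diagonal. Unique solvability of line 3 means that different blocks of $D_{k+1}$ have disjoint spectra. Hence (21) is defined, and it states that

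$$
\widehat E\Theta-\Theta\widehat E=S^{-1}(Y_k)_{\rm o}S.
$$

Uniqueness gives $\widehat E=S^{-1}E_kS$, so $\widehat V_{k+1}=V_{k+1}S$. Since $S$ commutes with $I_J$, the projectors agree, and their convergence follows from (9). ∎

Thus the conditioning of the bases produced by re-diagonalization has no effect on the computed subspaces in exact arithmetic. Algorithm 1 itself also allows defective blocks.

**Proposition 9** (Suppression alone).

*Setup.* Assume the hypotheses of Theorem 2. In line 3 of Algorithm 1, replace $D_{k+1}$ by its diagonal part. This applies (21) without re-diagonalization.

*Claim.* All conclusions of Theorem 2 hold with $2^k$ replaced by $k+1$.

*Proof.* Let $H_k$ be the off-diagonal part of $D_{k+1}$. The calculation leading to (1) now gives

$$
Y_{k+1}=(I+E_k)^{-1}\bigl((Y_k)_{\rm o}E_k+H_kE_k-E_kH_k\bigr).
$$

In (4), split $C_{k+1}=C^{\rm d}+K$ into its diagonal and off-diagonal parts. Replace the last two equations by

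$$
\begin{aligned}
&(\Gamma-C^{\rm d})F_k+F_k(\Gamma-C^{\rm d})=M_k,\\
&Q_{k+1}=(I-F_k)^{-1}(M_kF_k+KF_k+F_kK).
\end{aligned}
$$

The coefficients remain nonnegative. Since $M_k$ and $K$ have no constant term, $Q_k$ and $F_k$ have order at least $k+1$. With $\Gamma'=\Gamma-C_{k+1}$, we have $\Gamma'F_k+F_k\Gamma'=M_k-KF_k-F_kK$. Hence again

$$
(\Gamma'-M_k)(I+F_k)=(I-F_k)(\Gamma'-Q_{k+1}),
$$

and (5) and (6) follow as before.

In the induction (13), apply (14) to the diagonal parts of $D_{k+1}$ and $C_{k+1}(1)$. This gives $|E_k|\le F_k(1)$. Since $|H_k|\le K(1)$, we obtain $|Y_{k+1}|\le Q_{k+1}(1)$. The rest of the proof of Theorem 2 applies with the new orders. ∎

**Remark 10** (Strongly nonnormal blocks). Large entries inside a cluster need not be counted in the radii. Let $D_0$ be block diagonal with blocks $\Lambda_1,\dots,\Lambda_m$, and let $|X|$ denote the $m\times m$ matrix of spectral norms of the blocks of $X$. Use one radius per block, and replace (2) by

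$$
r_p+r_q\le\min_{\|H\|_2=1}\|H\Lambda_q-\Lambda_pH\|_2\qquad(p\ne q).
$$

Then Theorem 2 holds as stated. The comparison series are $m\times m$, with singleton clusters. The displayed condition gives (14), and the remaining steps use only $|I|=I$, $|X+X'|\le|X|+|X'|$, and $|XX'|\le|X||X'|$.

For $m=2$ and $D_0=(B_0)_{\rm c}$, equal radii turn the hypothesis into $4\|(B_0)_{12}\|_2\|(B_0)_{21}\|_2<\sigma^2$, where $\sigma$ is the smaller of the two separations. This is the form of Stewart's condition [5], with the same constant.

## 6 Computational realization

Corollary 3 gives a procedure without a threshold parameter. One forms $B_0$, finds the components of its Gershgorin discs, and runs Algorithm 1 with that partition. Once $B_0$ is available, the partition and the number $c$ cost $\mathcal O(n^2)$ operations.

For singleton clusters, line 3 consists of scalar divisions. For larger clusters it consists of Sylvester equations, which can be solved using Schur forms of the diagonal blocks. Eigenvectors within a cluster are obtained from the final block.

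The number of steps is known in advance from (16). For example, if $c\le0.99$, then thirteen steps reduce the left side below $10^{-16}$ in every dimension. A poor initial basis leads to large clusters. If all discs form one component, the entire problem is left to the block eigensolver.

## 7 Examples and sharpness

The following examples are exact. In each of them $V_0=I$ and $A=D_0+Y_0$.

### 7.1 Overlapping and tangent discs

Condition (2) is necessary for convergence to hold for all residuals with $\theta<1$. Suppose that $r_i+r_j>|d_i-d_j|$ for some $i\not\sim j$, and choose $z\in\Omega_i\cap\Omega_j$. Set

$$
y_{ii}=z-d_i,\qquad y_{jj}=z-d_j,\qquad y_{ij}=\varepsilon>0,
$$

with all other entries of $Y_0$ zero. Then $\|P\|_\infty<1$ for small $\varepsilon$, but entry $(i,j)$ of line 3 reads $0=\varepsilon$.

Tangent discs cannot in general be separated either. The matrix

$$
A=\begin{pmatrix}1&1\\-1&-1\end{pmatrix}
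$$

has tangent Gershgorin discs. It is nonzero and nilpotent, so it has no eigendecomposition. For $D_0=\mathrm{diag}(2,-2)$, the spectral radius $\rho(|Y_0|)$ and the three norms in Corollary 4 all equal $2$, while the gap is $4$. Hence $\theta=1$ cannot be allowed, and the factor $2$ in Corollary 4 is optimal.

### 7.2 The entrywise bound

Let $N\ge0$ be strictly lower triangular and let $\omega>1$. Use singleton clusters, and take

$$
D_0=-\mathrm{diag}(\omega,\dots,\omega^n),\qquad Y_0=-D_0N,\qquad r_i=\frac{\omega-1}{\omega+1}\,\omega^i.
$$

These radii are admissible, and $P\to N$ as $\omega\to\infty$. All residuals are strictly lower triangular, so $D_k=D_0$. Writing $Y_k=-D_0N_k$, we have

$$
(E_k)_{ij}=\frac{(N_k)_{ij}}{1-\omega^{j-i}}\quad(i>j),\qquad N_{k+1}=(I+D_0^{-1}E_kD_0)^{-1}N_kE_k.
$$

By induction, $D_0^{-1}E_kD_0\to0$ and $N_k,E_k\to N^{2^k}$ as $\omega\to\infty$. The iteration terminates once $2^k\ge n$. Therefore

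$$
V_\infty-V_k\longrightarrow N^{2^k}(I-N)^{-1}.
$$

The first bound in (9) is attained in this limit, for all entries and all $k$ simultaneously.

### 7.3 The squaring law

Fix $0<s<1$ and $0<\varepsilon\le1/2$, and use singleton clusters. Let $D_0=\mathrm{diag}(0,1,-\varepsilon)$. Let the only nonzero entries of $Y_0$ be $y_{12}=y_{21}=\sqrt\tau$, where $\tau=s^2\varepsilon(1-\varepsilon)$.

The supremum of $r_1r_2$ over admissible radii is $\varepsilon(1-\varepsilon)$, so $\vartheta(V_0,D_0)=s$. We have $D_1=D_0$, and (1) gives $(Y_1)_{11}=-\tau/(1+\tau)$. Every admissible $r_1$ is less than $\varepsilon$, so

$$
\vartheta(V_1,D_1)\ge\frac{\tau}{(1+\tau)\varepsilon}\longrightarrow s^2\qquad(\varepsilon\to0).
$$

Corollary 5 is thus sharp at every value of the disc ratio in $(0,1)$.

### 7.4 The spectral norm

The spectral norm cannot be added to the three norms in Corollary 4. Let $\varphi(u)$ be the distance from $u\in\mathbb R^2$ to $2\pi\mathbb Z^2$. Its mean over a period cell is

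$$
\bar\varphi=\frac\pi3\bigl(\sqrt2+\log(1+\sqrt2)\bigr)>2.4.
$$

Put $f=\varphi-\bar\varphi$, and denote its Fourier coefficients by $\hat f$. Index matrices by $a,b\in\{1,\dots,m\}^2$, use singleton clusters, and set

$$
d_a=a_1+\mathrm ia_2,\qquad H=[\hat f(a-b)].
$$

Then $\mathrm{sep}(D_0)=1$, and $H$ is real symmetric with zero diagonal. Its Rayleigh quotients are averages of $f$ weighted by squared moduli of trigonometric polynomials. These polynomials are dense in $L^2$, so the smallest eigenvalue of $H$ tends to $\min f=-\bar\varphi$ as $m\to\infty$. Choose $m$ so that this eigenvalue is $-\ell$ with $\ell>2.4$.

The matrix $HD_0-D_0H$ is a compression of multiplication by $\mathrm i(\partial_1f+\mathrm i\partial_2f)$. Since $f$ is real and $1$-Lipschitz, its spectral norm is at most $1$. For $Y_0=(HD_0-D_0H)/\ell$, we therefore have

$$
\|Y_0\|_2<\tfrac5{12}\,\mathrm{sep}(D_0).
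$$

Nevertheless $E_0=H/\ell$ has the eigenvalue $-1$, and the first updated basis is singular.

## 8 Conclusion

Grouping the approximate eigenvalues whose Gershgorin discs meet guarantees that inverse-based refinement converges to a block diagonalization, for any matrix and any invertible initial basis. The reason is identity (8), which preserves the comparison M-matrix structure and bounds the error by a Neumann-series tail. The same identity gives a safe cluster threshold, a bound on all cluster projectors together, and a sharp squaring law for simple eigenvalues.

The analysis assumes exact arithmetic and a fixed partition. For the $W$-method it covers simple eigenvalues, a biorthogonal start, and a disc ratio below $0.6050\ldots$. We do not know whether that method converges for every disc ratio below $1$.
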